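\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\A}{\mathbb{A}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ri}{\operatorname{ri}}
\title{Sharp Identified Sets for Impulse Response Functions in Nonlinear Dynamic Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent A multivariate Markov process has many nonlinear autoregressive representations with Gaussian innovations, and Gouri\'eroux and Lee (2025) deduce that its Impulse Response Functions are not identified. We determine their identified set. In every dimension $n\geq2$, the joint laws of the baseline and shocked trajectories are dense in an explicit convex set, which is the one obtained by allowing noninvertible, history dependent mechanisms with additional unobserved shocks. For any finite list of moments, every point of the relative interior is attained exactly, by a real analytic change of innovations. For the expected response we obtain sharp bounds in closed form, and we extend them to sign and zero restrictions. When the data follow a Gaussian VAR, we also compute the sharp bounds on the asymmetry and on the variance of the response.

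\medskip
\noindent\textbf{Keywords:} Impulse Response Functions, Nonlinear Innovations, Partial Identification, Sharp Bounds, Sign Restrictions, Volume Preserving Flows, Optimal Transport.

\medskip
\noindent\textbf{JEL Codes:} C14, C32.
\end{abstract}

\newpage

\section{Introduction}

In a Gaussian Structural Vector Autoregressive (SVAR) model, the innovations are known up to an orthogonal matrix, and the identified set of the Impulse Response Function (IRF) is found by letting this matrix vary. Gouri\'eroux and Lee (2025), hereafter GL, consider the general model $y_t=g(y_{t-1},\eps_t)$. Their characterization of the identified set [GL, Proposition 2] replaces the orthogonal matrices by the volume preserving diffeomorphisms of the unit cube, and they conclude that the IRF is not identified in dimension $n\geq2$. This group is infinite dimensional, so the characterization does not tell us which responses are compatible with the data. GL compute a bound only within the linear SVAR model [GL, Proposition 5]. The aim of this paper is to compute the identified set in the unrestricted model.

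Our main result concerns the joint law of the baseline and shocked trajectories, given the initial state. It therefore covers the distribution of the stochastic IRF as well as its mean, jointly over any finite number of horizons and shocks. Up to closure, the identified set is convex, and it does not grow if we give up the smoothness, invertibility and time homogeneity of $g$ and add further unobserved shocks. For finitely many moments, we determine the identified set exactly, apart from its relative boundary. The only assumption is that the model has one representation in the sense of GL.

The resulting bounds are finite and informative. Let $Q$ be the quantile function, given $y_{t-1}$, of the forecast made at date $t$ of a variable of interest. The expected response of this variable to a shock of norm $d$ has the sharp bounds
\[
\E\big[Q(\Phi(S\pm d))-Q(\Phi(S))\big],\qquad S\sim N(0,1),
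\]
where $\Phi$ is the standard normal c.d.f. We also find that the transformation in Proposition 2 of GL has to be allowed to depend on $y_{t-1}$. Otherwise the identified set is too small, even for a Gaussian VAR.

The earlier results that we know for unrestricted models establish the lack of identification without computing this set. The multiplicity of independent sources goes back at least to Hyv\"arinen and Pajunen (1999). Koles\'ar and Plagborg-M\o ller (2025) show that, under independence and non-Gaussianity alone, essentially any function of the data can be regarded as a shock. Nasr-Esfahany and Kiciman (2023) show that counterfactuals are not identified in invertible models with multivariate noise. Other papers restore identification by restricting the model [see Duffy and Mavroeidis (2026) for a separable specification, and Virolainen (2026) for independent innovation analysis]. On the mathematical side, we build on the approximation of measure preserving maps by diffeomorphisms [Brenier and Gangbo (2003)] and on the approximation of bicausal couplings by adapted bijections [Beiglb\"ock, Pammer and Schrott (2022)]. These results do not provide a single time homogeneous function $g$ that drives all the trajectories, and they give approximation only.

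Section 2 sets out the model and the parameters of interest. The identified set is described in Section 3. Section 4 derives the bounds on expected responses, Section 5 treats the Gaussian VAR, and Section 6 concludes. The longer proofs are in the appendix.

\section{Nonlinear Framework}

\subsection{Autoregressive Representations}

Let $(y_t)$ be a Markov process on $\R^n$ with transition kernel $P(y,\cdot)$. We take $P$ as known. Throughout, $\eps\sim N(0,Id)$, $I=(0,1)^n$, and $\Phi$ is applied to vectors componentwise.

\begin{definition}
A representation is a Borel map $g:\R^n\times\R^n\to\R^n$ such that, for every $y$, the map $g(y,\cdot)$ is a $C^1$ diffeomorphism of $\R^n$ with positive Jacobian, and $g(y,\eps)$ has law $P(y,\cdot)$.
\end{definition}

This is the class in Proposition 1 of GL. We assume that it is not empty, fix one representation $g^*$, and write $\tilde g(y,u)=g^*(y,\Phi^{-1}(u))$ for its version with uniform innovations $u\in I$.

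\subsection{Impulse Responses and Their Summaries}

Fix a state $y_{t-1}=x$, a horizon $H\geq0$ and shocks $\delta_1,\dots,\delta_k\in\R^n$, and put $\delta_0=0$. Let $\eps,\eps_1,\dots,\eps_H$ be the independent $N(0,Id)$ innovations of dates $t,\dots,t+H$. A representation generates the trajectories
\begin{equation}\label{paths}
Y_0^j=g(x,\eps+\delta_j),\qquad Y_h^j=g(Y_{h-1}^j,\eps_h),\qquad Z^j=(Y_0^j,\dots,Y_H^j).
\end{equation}
The stochastic IRF of GL is $Y_h^j-Y_h^0$. We denote by $\Lambda_g$ the joint law of $(Z^0,\dots,Z^k)$. The law $\nu$ of the baseline $Z^0$ does not depend on $g$.

\begin{definition}
A parameter is a finite dimensional vector
\[
\theta(\Lambda)=\E_\Lambda\,\psi\big(F(Z^0),\dots,F(Z^k)\big),
\]
where $F$ is a Borel map into a Euclidean space, $\psi$ is continuous, and the norm of the integrand is at most $\sum_jb(Z^j)$ for some Borel function $b\geq0$ with $\int b^qd\nu<\infty$ for some $q>1$. Its identified set is $IS(\theta)=\{\theta(\Lambda_g):g\text{ a representation}\}$.
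\end{definition}

Subject to the moment condition, this covers the expected IRF, the second moments that enter the conditional covariance CIRF of GL, and the response of the probability of any event.

\subsection{Potential Outcome Systems}

We compare the representations with a much larger class of mechanisms, in the spirit of the potential outcome approach to time series [see Rambachan and Shephard (2021), Koles\'ar and Plagborg-M\o ller (2025)]. Let $\omega_0,\dots,\omega_H$ be independent uniform variables on $[0,1]$, independent of $\eps$.

\begin{definition}
A system is a family of $\R^n$-valued Borel maps $G_h(e,w_0,\dots,w_h)$, $h=0,\dots,H$, such that:
\begin{enumerate}
\item $G_0(\eps,\omega_0)$ has law $P(x,\cdot)$;
\item for $h\geq1$ and all $(e,w_0,\dots,w_{h-1})$, the variable $G_h(e,w_0,\dots,w_{h-1},\omega_h)$ has law $P(G_{h-1}(e,w_0,\dots,w_{h-1}),\cdot)$.
\end{enumerate}
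Its trajectories are $Y_h^j=G_h(\eps+\delta_j,\omega_0,\dots,\omega_h)$. The set of the laws of $(Z^0,\dots,Z^k)$ generated by systems is denoted by $\mathcal S$, and its weak closure by $\mathcal K$.
\end{definition}

A system may be discontinuous, may depend on the date and on the whole history, and has an extra shock $\omega_0$ on impact. Every representation defines a system, since $\eps_h$ can be written as a function of $\omega_h$. The set $\mathcal S$ is convex, since $\omega_0$ can be used to choose between systems.

Let $L_j(e)=\exp(\delta_j'e-\|\delta_j\|^2/2)$ be the density of $\eps+\delta_j$ with respect to the law of $\eps$. For every system, every Borel set $B$ and every $\alpha\in(0,1)$, H\"older's inequality gives
\begin{equation}\label{holder}
\PP(Z^j\in B)=\E\big[L_j(\eps)\mathbf 1_{Z^0\in B}\big]\leq c_\alpha\,\nu(B)^\alpha ,
\end{equation}
where $c_\alpha$ depends only on $\alpha$ and on the shocks. Hence $\mathcal S$ is tight, and $\mathcal K$ is convex and compact.

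\section{The Identified Set}

\subsection{Changes of Innovations}

\begin{proposition}\label{p:reps}
The representations are exactly the maps
\begin{equation}\label{gT}
g(y,e)=\tilde g\big(y,T_y(\Phi(e))\big),
\end{equation}
where $(y,u)\mapsto T_y(u)$ is Borel and each $T_y$ is a $C^1$ diffeomorphism of $I$ with Jacobian equal to one.
\end{proposition}

\noindent\textbf{Proof:} Equation \eqref{gT} defines $T_y$ from $g$, and conversely. The variable $g(y,\eps)$ has law $P(y,\cdot)$ if and only if $T_y$ preserves the uniform law. For a diffeomorphism with positive Jacobian, this means that the Jacobian is one. \qed

\noindent\textbf{Remark 1:} This is Proposition 2 of GL, with one correction. Their proof takes $T$ to be constant in $y$, on the ground that the new innovation is independent of $y_{t-1}$. This independence holds for any family $(T_y)$, because the conditional law of the new innovation is always uniform [see also Nasr-Esfahany and Kiciman (2023)]. Section 5 shows that the difference matters.

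For $n=1$ we have $T_y=Id$, and the IRF is identified. Let now $n\geq2$. Choose two coordinates $i\neq i'$ and a polynomial $W$ divisible by $u_i(1-u_i)u_{i'}(1-u_{i'})$. Consider the vector field $v$ whose only nonzero components are
\begin{equation}\label{field}
v_i=\partial W/\partial u_{i'},\qquad v_{i'}=-\partial W/\partial u_i .
\end{equation}
It has zero divergence and is tangent to the faces of the cube. Its flow $\exp(\tau v)$ therefore consists of real analytic diffeomorphisms of $[0,1]^n$ that preserve $I$ and have Jacobian one.

\begin{definition}
A family of maps indexed by a vector $\zeta$ is elementary if it has the form
\[
T_\zeta=\exp\big(\tau_1(\zeta)v^1\big)\circ\dots\circ\exp\big(\tau_L(\zeta)v^L\big),
\]
with finitely many fields of type \eqref{field} and polynomials $\tau_1,\dots,\tau_L$. A representation is elementary if the family $(T_y)$ in \eqref{gT} is elementary.
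\end{definition}

An elementary representation is jointly continuous, smooth or real analytic whenever $g^*$ is.

\subsection{The Identified Set of the Impulse Responses}

We write $\ri K$ for the interior of a convex set $K$ in its affine hull.

\begin{proposition}[Main result]\label{p:main}
Let $n\geq2$, and fix $x$, $H$ and $\delta_1,\dots,\delta_k$.
\begin{enumerate}
\item The weak closure of $\{\Lambda_g:g\text{ a representation}\}$ is $\mathcal K$. The same is true if $g$ is required to be elementary.
\item For every parameter $\theta$, the set $K_\theta=\theta(\mathcal K)$ is convex and compact, it is the closure of $\theta(\mathcal S)$, and
\[
\ri K_\theta\ \subset\ \{\theta(\Lambda_g):g\text{ elementary}\}\ \subset\ IS(\theta)\ \subset\ K_\theta .
\]
\end{enumerate}
\end{proposition}

\noindent\textbf{Proof:} In Appendices A.1 to A.5.

Thus the sharp bounds on any parameter can be computed over the convex set $\mathcal S$. They are unchanged by any qualitative smoothness assumption on the change of innovations. Whether a boundary point is attained depends on the parameter (see Remark 2).

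The proof has three ingredients. First, a representation has no spare shock $\omega_0$. We read a substitute from the fine digits of $\eps$, at a scale at which all the shifts $\delta_j$ are almost invisible. Second, $g$ sees neither the date nor the history, and the state cannot record them, since its transition law is prescribed. We write in the fine digits of the state a label that takes values in a finite group. Along each trajectory the labels are almost pure noise, but the ratios between the labels of different trajectories encode how these are to be coupled in the future. Third, we construct the approximations continuously in the weights of a mixture of systems. Brouwer's theorem then turns approximation into exact attainment.

\subsection{The Case of a Single Shock}

For one shock $\delta\neq0$, the set $\mathcal K$ is described by linear conditions. We write $d=\|\delta\|$, $Y_h=Y_h^0$ and $Y_h^\delta=Y_h^1$.

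\begin{proposition}\label{p:single}
For a single shock, $\mathcal K=\mathcal S$. A law of $(Y_h,Y_h^\delta)_{0\leq h\leq H}$ belongs to this set if and only if the two following conditions hold.
\begin{enumerate}
\item $Y_0$ has law $P(x,\cdot)$, and $(Y_0,Y_0^\delta)$ can be coupled with a variable $S\sim N(0,1)$ in such a way that
\begin{equation}\label{impact}
\E\,b(S+d,Y_0^\delta)=\E\big[b(S,Y_0)\,e^{dS-d^2/2}\big]
\end{equation}
for all continuous functions $b$ with compact support.
\item For $h\geq1$, conditionally on the past of both trajectories, $Y_h$ has law $P(Y_{h-1},\cdot)$ and $Y_h^\delta$ has law $P(Y_{h-1}^\delta,\cdot)$.
\end{enumerate}
\end{proposition}

\noindent\textbf{Proof:} In Appendix A.6.

The second condition defines the bicausal couplings of two Markov chains [see Backhoff et al. (2017), Moulos (2020)]. After the impact date, all of them are limits of laws generated by representations. This is so although the two trajectories in \eqref{paths} are driven by the same function and by the same innovations.

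\section{Sharp Bounds and Identifying Restrictions}

\subsection{Bounds on the Expected Response}

From now on $n\geq2$. Let $F$ be a Borel vector function of the trajectory, with $\int\|F\|^qd\nu<\infty$ for some $q>1$. For instance, $F$ may stack several variables at several horizons. Define
\[
EIRF(\delta_j)=\E F(Z^j)-\E F(Z^0),\qquad m(y)=\E\big[F(Z^0)\mid Y_0^0=y\big].
\]
The forecast $m$ is determined by $P$. Let $Y$ have law $P(x,\cdot)$, let $Q_a$ be the quantile function of $a'm(Y)$, and let $S\sim N(0,1)$.

We use the rearrangement inequality [see Hardy, Littlewood and P\'olya (1952)]. If the real variables $X$ and $X'$ belong to conjugate $L^p$ spaces and have quantile functions $Q_X$ and $Q_{X'}$, then $\E[XX']\leq\int_0^1Q_XQ_{X'}$, with equality if and only if they are comonotone.

\begin{proposition}\label{p:eirf}
\begin{enumerate}
\item For all vectors $a_1,\dots,a_k$,
\begin{equation}\label{ot}
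\sup_g\sum_ja_j'EIRF(\delta_j)=\sup\ \E\Big[\sum_ja_j'm(Y)\big(L_j(\eps)-1\big)\Big],
\end{equation}
where the second supremum is over all couplings of $\eps$ and $Y$.
\item For a shock of norm $d>0$, the identified set of $EIRF(\delta)$ lies between $\ri K$ and $K$, where $K=\{\theta:a'\theta\leq\sigma(a)\text{ for all }a\}$ has the support function
\begin{equation}\label{wang}
\sigma(a)=\E\big[Q_a(\Phi(S+d))-Q_a(\Phi(S))\big].
\end{equation}
Moreover, $0\in\ri K$.
\end{enumerate}
\end{proposition}

\noindent\textbf{Proof:} In a system, conditionally on $(\eps,\omega_0)$, the baseline is a Markov chain with kernel $P$. Hence $\E F(Z^j)=\E[F(Z^0)L_j(\eps)]=\E[m(Y_0^0)L_j(\eps)]$. Every coupling of $\eps$ and $Y$ can be written as $(\eps,G_0(\eps,\omega_0))$ and continued by means of $g^*$. So \eqref{ot} follows from Proposition \ref{p:main}.

For one shock, $L(\eps)=e^{dS-d^2/2}$ with $S=\delta'\eps/d$. By the rearrangement inequality the supremum is $\E[Q_a(\Phi(S))(e^{dS-d^2/2}-1)]$, which equals \eqref{wang}. Since $Q_a$ is nondecreasing, $\sigma(a)\geq0$. Equality holds only if $Q_a$ is constant, and then $\sigma(-a)=0$ as well. Thus $0\in K$, and every hyperplane that supports $K$ at $0$ contains $K$. This means that $0\in\ri K$. \qed

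\begin{corollary}\label{c:scalar}
Let $F$ be scalar and let $Q$ be the quantile function of $m(Y)$. The identified set of $EIRF(\delta)$ is an interval with endpoints $\E[Q(\Phi(S\pm d))-Q(\Phi(S))]$. It is $\{0\}$ if $m(Y)$ is almost surely constant. Otherwise it contains values of both signs.
\end{corollary}

The functional $\E Q(\Phi(S+d))$ is known in insurance as the Wang transform [Wang (2000)]. For an event with baseline probability $p=P(x,B)\in(0,1)$, the bounds become
\begin{equation}\label{event}
\Phi\big(\Phi^{-1}(p)-d\big)\leq\PP(Y_0^\delta\in B)\leq\Phi\big(\Phi^{-1}(p)+d\big).
\end{equation}
Their validity is the Neyman--Pearson lemma for a Gaussian shift. Proposition \ref{p:main} adds that every intermediate value is generated by a representation. For example, a shock of norm one can move a probability of $10\%$ to any value between about $1.1\%$ and $38.9\%$, and no further.

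\noindent\textbf{Remark 2:} The relative interior in Proposition \ref{p:main} cannot be replaced by $K_\theta$. Let $P(x,\cdot)=N(0,Id)$, and let $F$ be the square of the first coordinate of $Y_0$. If $g$ attained the upper bound, the equality case of the rearrangement inequality would give $g_1(x,e)^2=Q(\Phi(\delta'e/d))$ for almost all $e$, and then for all $e$ by continuity. The right side is positive, which contradicts the surjectivity of $g(x,\cdot)$. In Proposition \ref{p:var} below, by contrast, the whole boundary is attained for the expected response.

\subsection{Sign and Zero Restrictions}

Sign restrictions [Uhlig (2005)] and zero restrictions on expected responses require $EIRF(\delta)$ to belong to a closed convex cone $\mathcal R$. Let $\mathcal R^*=\{b:b'\theta\geq0\text{ for all }\theta\in\mathcal R\}$.

\begin{corollary}
Under the restriction $EIRF(\delta)\in\mathcal R$, the identified set contains $0$ and its closure is $K\cap\mathcal R$. The sharp upper bound on $a'EIRF(\delta)$ is $\inf_{b\in\mathcal R^*}\sigma(a+b)$.
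\end{corollary}

\noindent\textbf{Proof:} Let $\theta\in K\cap\mathcal R$ and $0\leq s<1$. Since $0\in\ri K$, the point $s\theta$ belongs to $(\ri K)\cap\mathcal R$ and is therefore attained. Since $K$ is compact, the minimax theorem gives $\max_{\theta\in K\cap\mathcal R}a'\theta=\max_{\theta\in K}\inf_{b\in\mathcal R^*}(a+b)'\theta=\inf_{b\in\mathcal R^*}\sigma(a+b)$. \qed

Exact attainment is needed here, since a dense subset of $K$ could miss the subspace defined by a zero restriction.

\subsection{State Dependence}

Let us now vary the initial state, and write $K(x)$ and $EIRF_g(\delta,x)$. A single representation can approach the bounds in all the states of a compact set at once.

\begin{proposition}\label{p:state}
Suppose that $g^*$ and $F$ are continuous. Let $C$ be a compact set of states on which $\E[\|F(Z^0)\|^q\mid y_{t-1}=x]$ is bounded, and let $x\mapsto\theta(x)\in K(x)$ be continuous on $C$. For every $\eta>0$ there is an elementary representation $g$ such that $\|EIRF_g(\delta,x)-\theta(x)\|<\eta$ for all $x\in C$.
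\end{proposition}

\noindent\textbf{Proof:} In Appendix A.7.

\section{The Gaussian VAR}

Suppose that $P(y,\cdot)=N(Ay,DD')$ with $\det D>0$. The data then follow a linear model, but we do not assume that the structural function is linear. For a vector $a\neq0$, put
\[
s_h=\|D'(A^h)'a\|,\qquad \gamma(s)=\Phi^{-1}\Big(\frac{1+\Phi(s)}2\Big),\qquad V(d)=\E\big[(\gamma(S)+\gamma(S+d))^2\big].
\]
Let $IRF_h(\delta)=Y_h^\delta-Y_h$, and let $EIRF_h(\delta)$ be its expectation.

\begin{proposition}\label{p:var}
Let $n\geq2$ and $d=\|\delta\|>0$.
\begin{enumerate}
\item The identified set of $(EIRF_h(\delta))_{h\leq H}$ is exactly $\{(A^hDb)_{h\leq H}:\|b\|\leq d\}$.
\item The sharp bounds on the asymmetry $a'[EIRF_h(\delta)+EIRF_h(-\delta)]$ are
\[
\pm\,2s_he^{-d^2/2}\,\E\big[\Phi^{-1}(2\Phi(|S|)-1)\cosh(dS)\big].
\]
\item The identified set of the variance of $a'IRF_h(\delta)$ is an interval with endpoints
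\[
0\qquad\text{and}\qquad s_h^2V(d)+4\sum_{i=0}^{h-1}s_i^2 .
\]
\end{enumerate}
\end{proposition}

\noindent\textbf{Proof:} In Appendix A.8.

By the first part, the bound $s_h$ that GL obtain for a unit shock in the linear SVAR remains valid, and sharp, over all nonlinear representations. The linear representations generate the surface $\|b\|=d$, and the nonlinear ones fill its inside. The other two parts have no linear counterpart, since the asymmetry and the variance are zero in every linear SVAR.

\noindent\textbf{Remark 3:} Take $g^*(y,e)=Ay+De$. If $T_y$ does not depend on $y$, then $IRF_h=A^hIRF_0$, and the variance is at most $s_h^2V(d)$. This is strictly below the sharp bound for every $h\geq1$. When $A$ is stable it tends to zero with $h$, whereas the sharp bound tends to four times the stationary variance of $a'y_t$.

\section{Concluding Remarks}

We have computed the identified set of the impulse responses in the unrestricted nonlinear autoregressive model. The Gaussian normalization of the innovations bounds the size of expected responses, but never determines their sign. Invertibility, analyticity of the change of innovations and time homogeneity do not tighten any of the bounds.

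Three questions remain open. We have no general criterion for the attainment of boundary points. The joint law of the trajectories is characterized for a given initial state, and only expected responses are treated jointly across states. Finally, our construction uses transformations with large derivatives, and a numerical bound on these derivatives could give a smaller set.

\section{References}

{\setlength{\parindent}{0pt}

Backhoff, J., Beiglb\"ock, M., Lin, Y., and A. Zalashko (2017). Causal Transport in Discrete Time and Applications. \textit{SIAM Journal on Optimization}, 27, 2528--2562.

Beiglb\"ock, M., Pammer, G., and S. Schrott (2022). Denseness of Biadapted Monge Mappings. arXiv:2210.15554.

Brenier, Y., and W. Gangbo (2003). $L^p$ Approximation of Maps by Diffeomorphisms. \textit{Calculus of Variations and Partial Differential Equations}, 16, 147--164.

Duffy, J., and S. Mavroeidis (2026). Identification in (Endogenously) Nonlinear SVARs Is Easier Than You Think. arXiv:2604.07718.

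Gouri\'eroux, C., and Q. Lee (2025). Identification of Impulse Response Functions for Nonlinear Dynamic Models. arXiv:2506.13531.

Hardy, G., Littlewood, J., and G. P\'olya (1952). \textit{Inequalities}, 2nd ed. Cambridge University Press.

Hyv\"arinen, A., and P. Pajunen (1999). Nonlinear Independent Component Analysis: Existence and Uniqueness Results. \textit{Neural Networks}, 12, 429--439.

Koles\'ar, M., and M. Plagborg-M\o ller (2025). Dynamic Causal Effects in a Nonlinear World: the Good, the Bad, and the Ugly. arXiv:2411.10415.

Moulos, V. (2020). Bicausal Optimal Transport for Markov Chains via Dynamic Programming. arXiv:2010.06831.

Nasr-Esfahany, A., and E. Kiciman (2023). Counterfactual (Non-)identifiability of Learned Structural Causal Models. arXiv:2301.09031.

Nekrashevych, V. (2005). \textit{Self-Similar Groups}. American Mathematical Society.

Rambachan, A., and N. Shephard (2021). When Do Common Time Series Estimands Have Nonparametric Causal Meaning? Working paper, Harvard University.

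Uhlig, H. (2005). What Are the Effects of Monetary Policy on Output? Results from an Agnostic Identification Procedure. \textit{Journal of Monetary Economics}, 52, 381--419.

Virolainen, S. (2026). A Fully Nonlinear Structural Vector Autoregressive Model Identified via Independent Innovation Analysis. arXiv:2608.03486.

Wang, S. (2000). A Class of Distortion Operators for Pricing Financial and Insurance Risks. \textit{Journal of Risk and Insurance}, 67, 15--36.

}

\newpage
\appendix

\section{Proofs}

We write $|E|$ for the Lebesgue measure of a set $E\subset I$. The distance between two laws on a finite set is the total variation distance, that is, the smallest probability of disagreement over all couplings. A grid is a partition of $I$ into equal dyadic cubes. A cube permutation is a map that permutes the cubes of a grid by translations.

\subsection{A Continuity Lemma}

\begin{lemma}\label{l:lusin}
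Let $\mu$ be a probability on a Euclidean space, and let $c,\alpha>0$. Suppose that $\PP(X_m\in B)\leq c\,\mu(B)^\alpha$ for all $m$ and all Borel sets $B$, and that $X_m\to X$ in probability. Then $X$ satisfies the same bound, and $f(X_m)\to f(X)$ in probability for every Borel map $f$ into a Euclidean space.

Similarly, if tuples $(X_m^0,\dots,X_m^k)$ converge in law and their components satisfy the bound, then the convergence is preserved when $f$ is applied to each component.
\end{lemma}

\noindent\textbf{Proof:} The bound passes to the limit for open sets, and then for Borel sets by outer regularity. By Lusin's theorem, $f$ agrees with a continuous map outside a set of arbitrarily small $\mu$-measure. All the variables fall in this set with uniformly small probability, which proves the first claim. The second follows by Skorokhod's representation. \qed

\subsection{Matching Partitions by Elementary Families}

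The next lemma is a version with parameters of the approximation theorem of Brenier and Gangbo (2003). The use of cube permutations and half-turns comes from that line of work. This step requires $n\geq2$.

\begin{lemma}\label{l:match}
Let $\Theta$ be a compact subset of a Euclidean space and let $\A$ be a finite set. Let $a_\zeta,b_\zeta:I\to\A$ be Borel maps that depend on $\zeta\in\Theta$ continuously in measure. Suppose that, for every $\zeta$, the laws of $a_\zeta$ and $b_\zeta$ under Lebesgue measure are at distance less than $\eta$. Then there is an elementary family $(T_\zeta)$ such that
\[
|\{b_\zeta\circ T_\zeta\neq a_\zeta\}|<2\eta\qquad\text{for all }\zeta\in\Theta .
\]
\end{lemma}

\noindent\textbf{Proof:}

\noindent\textbf{(i) Approximable families.} Let $\mathcal M$ be the set of measure preserving Borel maps of $I$, with the $L^1$ distance. Composition is jointly continuous on $\mathcal M$, by Lemma \ref{l:lusin} and the inequality
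\[
\|R_m\circ R'_m-R\circ R'\|_1\leq\|R_m-R\|_1+\|R\circ R'_m-R\circ R'\|_1 .
\]
Call a family $\Theta\to\mathcal M$ approximable if it is a uniform limit of elementary families. Since $\Theta$ is compact, a composition of approximable families is approximable.

By the Weierstrass theorem, the times $\tau_l$ may be arbitrary continuous functions. Hence a continuous reparametrization of an approximable family is approximable. Also, $W$ in \eqref{field} may be any function in $C_c^\infty(I)$. Indeed, $W/[u_i(1-u_i)u_{i'}(1-u_{i'})]$ is a limit of polynomials in $C^2([0,1]^n)$, and the flows then converge uniformly on bounded time intervals.

A path to $R$ within a set $E$ is an approximable family $(R_s)_{s\in[0,1]}$ such that $R_0=Id$, $R_1=R$, and every $R_s$ is the identity outside $E$. Each $R_s$ then maps $E$ into itself, up to a null set.

\noindent\textbf{(ii) Half-turns.} Let $B\subset I$ be an open box. Choose two coordinates, and rescale them into $z\in(-1,1)^2$. The rescaling only multiplies $W$ by a constant. We show that there is a path within $B$ to the half-turn $z\mapsto-z$, which leaves the other coordinates unchanged.

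Let $N_m(z)=(z_1^{2m}+z_2^{2m})^{1/(2m)}$, and let $V_m$ be the area of $\{N_m\leq1\}$. The flow $R_s^m$ associated with $W=V_mN_m^2/2$ moves $z$ along its level curve. By Euler's identity, the radius vector sweeps area at the rate $\frac12z'\nabla W=W$. In time $s$ it therefore sweeps the fraction $s/2$ of the area enclosed by the curve, and $R_1^m(z)=-z$ by central symmetry. The same description defines maps $R_s^\infty$ for the maximum norm. The radial functions of the unit balls are bounded below and converge uniformly, so $R_s^m(z)\to R_s^\infty(z)$ uniformly in $s$.

Now replace $W$ by $\chi_m(N_m^2)f_m$. Here $\chi_m$ is smooth, is constant near $0$, vanishes on a neighbourhood of $[1,\infty)$, and has derivative $V_m/2$ on $[1/m,1-1/m]$. The factor $f_m$ is a smooth cutoff in the other $n-2$ coordinates, equal to one on sets that exhaust their range in $B$. The new function belongs to $C_c^\infty(B)$. For any point of $B$ with $z\neq0$, its flow coincides with $R_s^m$ once $m$ is large. By dominated convergence, the maps $R_s^\infty$, extended by the identity outside $B$, form the required path.

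\noindent\textbf{(iii) Cube permutations.} Take two cubes of a grid with a common face, and a coordinate plane that contains the direction joining them. The half-turn of their union, followed by the half-turn of each cube, exchanges them by translation. So there is a path to this exchange within the two cubes.

Such exchanges generate all the permutations of the cubes, which are therefore approximable as constant families. By conjugation, there is a path to the exchange of any two cubes within their union. Consequently, if a cube permutation moves only cubes contained in a union of cubes $E$, there is a path to it within $E$.

\noindent\textbf{(iv) Dependence on the parameter.} Fix $\zeta$. Approximate $a_\zeta$ and $b_\zeta$ by maps that are constant on the cubes of a fine grid, and match cubes with equal values as far as possible. This gives a cube permutation $\pi$ with $|\{b_\zeta\circ\pi\neq a_\zeta\}|<\eta$, and the inequality persists near $\zeta$. By compactness, there are cube permutations $\pi_1,\dots,\pi_r$ and a continuous partition of unity $\alpha_1,\dots,\alpha_r$ on $\Theta$ such that the set $E_{\zeta,i}=\{b_\zeta\circ\pi_i\neq a_\zeta\}$ has measure less than $\eta$ whenever $\alpha_i(\zeta)>0$.

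Let $\eta'>0$. The indicators of the sets $E_{\zeta,i}$ form a compact subset of $L^1$. Hence there is one grid, whose cubes are permuted by all the $\pi_i$, such that each $E_{\zeta,i}$ differs from a union of cubes by a set of measure less than $\eta'$. Divide each cube into $J$ equal dyadic subcubes, and let $D_l$, $l=1,\dots,J$, be the union of the subcubes in position $l$. Each $\pi_i$ preserves each $D_l$. By (iii), there is a path $(\pi_{i,l}^s)_{s\in[0,1]}$ within $D_l$ to the map that equals $\pi_i$ on $D_l$.

Cut $[0,1]$ into consecutive intervals of lengths $\alpha_1(\zeta),\dots,\alpha_r(\zeta)$. Let $s_{i,l}(\zeta)$ be the fraction of $[(l-1)/J,l/J]$ covered by the $i$-th interval; it is continuous in $\zeta$. Let $R_\zeta$ be the composition, in a fixed order, of all the maps $\pi_{i,l}^{s_{i,l}(\zeta)}$. This family is approximable. For all but at most $r$ positions $l$, one of the numbers $s_{i,l}(\zeta)$ is one and the others are zero, so that $R_\zeta=\pi_i$ on $D_l$. A given $i$ occurs in this way for at most $J\alpha_i(\zeta)$ positions. Therefore
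\[
|\{b_\zeta\circ R_\zeta\neq a_\zeta\}|\leq\sum_i\alpha_i(\zeta)(\eta+\eta')+r\eta'+\frac rJ\leq\frac32\eta
\]
for $\eta'$ small and $J$ large. By Lemma \ref{l:lusin}, the map $(\zeta,R)\mapsto|\{b_\zeta\circ R\neq a_\zeta\}|$ is continuous on $\Theta\times\mathcal M$. Any elementary family that is uniformly close enough to $(R_\zeta)$ thus satisfies the conclusion. \qed

\subsection{A Time Homogeneous Code for Adapted Couplings}

We may assume that $H\geq1$, since a system can be extended by one period. Let $[M]=\{1,\dots,M\}$. Let $\Gamma$ be the finite group of the bijections $\kappa$ of $[M]^H$ in which the $h$-th letter of $\kappa(i_1,\dots,i_H)$ is the image of $i_h$ by a permutation that depends only on $i_1,\dots,i_{h-1}$.

For $\kappa\in\Gamma$ and $i\in[M]$, we can write $\kappa(i,w)=(\kappa(i),\kappa'(w))$ for $w\in[M]^{H-1}$. Let $\kappa|_i\in\Gamma$ act as $\kappa'$ on the first $H-1$ letters and leave the last letter unchanged. Then $(\kappa\xi)|_i=\kappa|_{\xi(i)}\,\xi|_i$. It follows that
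\[
\kappa\star(i,\xi)=\big(\kappa(i),\ \kappa|_i\,\xi\big)
\]
defines an action of $\Gamma$ on $\A=[M]\times\Gamma$. This is the usual recursion for automorphisms of a rooted tree [see Nekrashevych (2005)]. We call an element of $\A$ a symbol, and its two components the letter and the label.

\begin{lemma}\label{l:code}
Let $\mathsf s_1,\dots,\mathsf s_H$ be independent and uniform on $\A$. There is a word $\mathbf i$, which is a function of these variables and is uniform on $[M]^H$, with the following property. For every initial label $\ell_0\in\Gamma$, the recursion
\begin{equation}\label{rec}
(i_h',\ell_h)=\ell_{h-1}\star\mathsf s_h,\qquad h=1,\dots,H,
\end{equation}
produces the word $(i_1',\dots,i_H')=\ell_0(\mathbf i)$.
\end{lemma}

\noindent\textbf{Proof:} Let $\xi_0$ be the identity, let $(i_h,\xi_h)=\xi_{h-1}\star\mathsf s_h$, and put $\mathbf i=(i_1,\dots,i_H)$. Each element of $\Gamma$ acts bijectively on $\A$, so the pairs $(i_h,\xi_h)$ are independent and uniform. Put $\kappa_0=\ell_0$ and $\kappa_h=\kappa_{h-1}|_{i_h}$. If $\ell_{h-1}=\kappa_{h-1}\xi_{h-1}$, then
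\[
\ell_{h-1}\star\mathsf s_h=\kappa_{h-1}\star(i_h,\xi_h)=\big(\kappa_{h-1}(i_h),\ \kappa_h\xi_h\big).
\]
By induction, $i_h'=\kappa_{h-1}(i_h)$, which is the $h$-th letter of $\ell_0(\mathbf i)$. \qed

The reference innovations $U_0,\dots,U_H\in I$ of a trajectory are defined by $Y_h=\tilde g(Y_{h-1},U_h)$, with $Y_{-1}=x$. For a system they are Borel functions $U_h(e,w_0,\dots,w_h)$. The variable $U_0(\eps,\omega_0)$ is uniform on $I$, and so is $U_h(e,w_0,\dots,w_{h-1},\omega_h)$ for $h\geq1$.

Fix a grid with $M_0$ cubes, and let $c(u)$ be the cube that contains $u$. We identify the letters in $[M]$ with the cubes of a finer grid. We write $c_M(u)$ for the fine cube that contains $u$, and $c(i)$ for the coarse cube that contains the fine cube $i$. The next lemma is a finite analogue of the density theorem of Beiglb\"ock, Pammer and Schrott (2022).

\begin{lemma}\label{l:disc}
Let a system and $\eta>0$ be given, and put $i_h=\lceil M\omega_h\rceil$. For all sufficiently fine grids there is a Borel map $\kappa:\R^n\times[0,1]\to\Gamma$ such that, for each $j$, with probability at least $1-\eta$,
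\[
c\Big(\big[\kappa(\eps+\delta_j,\omega_0)(i_1,\dots,i_H)\big]_h\Big)=c\big(U_h(\eps+\delta_j,\omega_0,\dots,\omega_h)\big),\qquad h=1,\dots,H .
\]
\end{lemma}

\noindent\textbf{Proof:} Fix $(e,w_0)$ and let $M\to\infty$. Outside an event of probability $o(1)$, the variable $c(U_h)$ agrees with some function $C_h(i_1,\dots,i_h)$. Given the prefix $(i_1,\dots,i_{h-1})$, the variable $c(U_h)$ is uniform. So the distance between the conditional law of $C_h$ and the uniform law is at most $\PP(C_h\neq c(U_h)\mid i_1,\dots,i_{h-1})$. After changing $C_h$ on an event of probability $o(1)$, we may therefore assume that, for each prefix, it takes each value exactly $M/M_0$ times. It is then the composition of $c$ with a permutation of $[M]$ that depends on the prefix. These permutations define an element of $\Gamma$ whose error probability is $o(1)$.

Let $\kappa(e,w_0)$ be the first element of $\Gamma$, in a fixed order, that minimizes the error probability. This map is Borel, and dominated convergence under the law of each $(\eps+\delta_j,\omega_0)$ gives the result. \qed

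\subsection{Uniform Approximation of Mixtures}

Let $\Delta$ be the simplex of probability vectors $p=(p_1,\dots,p_r)$.

\begin{lemma}\label{l:key}
Let $\Lambda_1,\dots,\Lambda_r\in\mathcal S$ and $\eta_0>0$. There is an elementary family $(T_{p,y})$ such that, if $g_p$ is the representation \eqref{gT} associated with $(T_{p,y})_y$, then:
\begin{enumerate}
\item the map $p\mapsto\Lambda_{g_p}$ is weakly continuous on $\Delta$;
\item the Prokhorov distance between $\Lambda_{g_p}$ and $\sum_ip_i\Lambda_i$ is less than $\eta_0$ for all $p\in\Delta$.
\end{enumerate}
\end{lemma}

\noindent\textbf{Proof:}

\noindent\textbf{(i) Reduction.} Each $Y_h^j$ is a fixed Borel function of $(U_0^j,\dots,U_h^j)$. As in \eqref{holder}, the law of this vector satisfies the bound of Lemma \ref{l:lusin} with respect to Lebesgue measure.

For any elementary family, $U_0^j=T_{p,x}(\Phi(\eps+\delta_j))$ and $U_h^j=T_{p,Y_{h-1}^j}(\Phi(\eps_h))$. Lemma \ref{l:lusin} and induction on $h$ show that $U_h^j$ and $Y_h^j$ are continuous in probability in $p$. So the first claim always holds.

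For the second claim, fix a grid $c$ and $\eta\in(0,1)$. Call target law the law of the array $(c(U_h^j))_{j,h}$ under $\sum_ip_i\Lambda_i$. We construct a family for which the law of this array under $g_p$ is within $O(\sqrt\eta)$ of the target law, with a constant that depends only on $H$ and on the shocks. This is enough. Indeed, let the mesh and $\eta$ tend to zero. Along any sequence of weights that converges to some $p$, the reference innovations converge in law to those of the mixture with weights $p$. By Lemma \ref{l:lusin}, so do the trajectories. Since $\Delta$ is compact, the convergence is uniform in $p$.

\noindent\textbf{(ii) The initial symbols.} Choose systems that generate $\Lambda_1,\dots,\Lambda_r$, with impact reference innovations $U_{1,0},\dots,U_{r,0}$. Apply Lemma \ref{l:disc} to them with a common $M$, and let $\kappa_1,\dots,\kappa_r$ be the resulting maps.

Let $w=(w_1,w_2)$ be uniform on $[0,1)^2$ and independent of $\eps$. Write $(\omega_0,\xi)$ as a Borel function of $w_2$, with $\xi$ uniform on $\Gamma$ and independent of $\omega_0$. Put $\iota_p(w_1)=i$ when $p_1+\dots+p_{i-1}\leq w_1<p_1+\dots+p_i$. Define
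\[
\beta_i(e,w_2)=\big(c_M(U_{i,0}(e,\omega_0)),\ \kappa_i(e,\omega_0)\,\xi\big),\qquad B_p^j=\beta_{\iota_p(w_1)}(\eps+\delta_j,w_2).
\]
Because of the factor $\xi$, the symbol $B_p^0$ is uniform on $\A$.

Take $B_p^0,\dots,B_p^k$ as the symbols of date $0$, and run \eqref{rec} from their labels, with common variables $\mathsf s_h$ independent of $(\eps,w)$. By Lemma \ref{l:code}, the $j$-th output is the image of the word $\xi(\mathbf i)$ by $\kappa_{\iota_p(w_1)}(\eps+\delta_j,\omega_0)$. This word is uniform and independent of $(\eps,w)$. By Lemma \ref{l:disc}, applying $c$ to the letters of dates $0,\dots,H$ gives an array whose law is within $(k+1)\eta$ of the target law.

\noindent\textbf{(iii) Removal of the auxiliary variable $w$.} We construct Borel maps $a_p:\R^n\to\A$, with $a_p(\eps)$ continuous in probability in $p$, such that
\begin{equation}\label{derand}
\text{the laws of }(a_p(\eps+\delta_j))_j\text{ and }(B_p^j)_j\text{ are within }2\eta,\text{ for all }p\in\Delta .
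\end{equation}
First choose maps $\beta_i'$, each constant on finitely many boxes and on the complement of their union, such that $\beta_i'(\eps+\delta_j,w_2)=\beta_i(\eps+\delta_j,w_2)$ for all $i,j$ with probability at least $1-\eta$.

By Dirichlet's approximation theorem, there are integers $\lambda_m\to\infty$ such that $\lambda_m\delta_j\to0$ modulo $\mathbb Z^n$ for all $j$. Let $w^m(e)$ be the pair of fractional parts of $\lambda_me_1$ and $\lambda_me_2$. By the Riemann--Lebesgue lemma, $(\eps,w^m(\eps))$ converges in law to $(\eps,w)$. By the choice of $\lambda_m$, the difference $w^m(\eps+\delta_j)-w^m(\eps)$ tends to zero in probability. Put
\[
a_p^m(e)=\beta'_{\iota_p(w_1^m(e))}\big(e,w_2^m(e)\big).
\]
If $p^m\to p$, the extended continuous mapping theorem shows that $(a^m_{p^m}(\eps+\delta_j))_j$ converges in law to $(\beta'_{\iota_p(w_1)}(\eps+\delta_j,w_2))_j$. The limit law is continuous in $p$, so the convergence is uniform on $\Delta$. Hence $a_p=a_p^m$ satisfies \eqref{derand} for $m$ large. The continuity in $p$ holds because $w_1^m(\eps)$ has no atom.

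\noindent\textbf{(iv) Labels carried by the state.} Number the elements of $\Gamma$. Let $\ell(y)$ be the element whose number is $\lfloor Ny^{(1)}\rfloor$ modulo the order of $\Gamma$, where $y^{(1)}$ is the first coordinate of $y$. Put
\[
b_y(u)=\big(c_M(u),\ \ell(\tilde g(y,u))\big)\in\A .
\]
When $u$ is uniform on a cube, $\tilde g(y,u)$ has a density. By the Riemann--Lebesgue lemma, for every $y$, the law of $b_y$ tends to the uniform law on $\A$ as $N\to\infty$.

Let $\rho$ be the sum of the laws of $Y_0^0,\dots,Y_{H-1}^0$. This measure is absolutely continuous and does not depend on the representation. Fix $N$ such that the law of $b_y$ is at distance less than $\eta$ from the uniform law for $y=x$, and for all $y$ outside a set of $\rho$-measure less than $\eta$. By Lusin's theorem, there is a compact set $C$ of such states, with $x\notin C$ and $\rho(\R^n\setminus C)<\eta$, on which $\ell$ is continuous and $y\mapsto b_y$ is continuous in measure.

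Fix a Borel map $\mathsf s:I\to\A$ with uniform law. On $\Theta=\Delta\times(\{x\}\cup C)$, define $b_{p,y}=b_y$ and
\[
a_{p,x}(u)=a_p(\Phi^{-1}(u)),\qquad a_{p,y}(u)=\ell(y)\star\mathsf s(u)\quad\text{for }y\in C .
\]
The point $x$ is isolated in $\{x\}\cup C$, so both families are continuous in measure. The law of $a_{p,y}$ is uniform for $y\in C$. By \eqref{derand}, it is within $2\eta$ of the uniform law for $y=x$. Lemma \ref{l:match}, with $3\eta$ in place of $\eta$, gives an elementary family such that
\begin{equation}\label{matched}
|\{b_y\circ T_{p,y}\neq a_{p,y}\}|<6\eta\qquad\text{for all }(p,y)\in\Theta .
\end{equation}
Its times are polynomials, so it is defined for all $y\in\R^n$, and each $g_p$ is a representation.

\noindent\textbf{(v) Comparison.} Under $g_p$, the symbol of trajectory $j$ at date $h$ is
\[
b_{Y_{h-1}^j}(U_h^j)=\big(c_M(U_h^j),\ \ell(Y_h^j)\big).
\]
Say that this trajectory fails if its symbol differs from $a_p(\eps+\delta_j)$ at date $0$, or from $\ell(Y_{h-1}^j)\star\mathsf s(\Phi(\eps_h))$ at some date $h\geq1$. Since $\eps_h$ is independent of $Y_{h-1}^0$, \eqref{matched} shows that the baseline fails with probability at most $6\eta(H+1)+\rho(\R^n\setminus C)\leq(6H+7)\eta$. The failure of trajectory $j$ is the same event with $\eps$ replaced by $\eps+\delta_j$. By the Cauchy--Schwarz inequality, its probability is at most $e^{\|\delta_j\|^2/2}\sqrt{(6H+7)\eta}$.

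If no trajectory fails, the symbols start from $(a_p(\eps+\delta_j))_j$ and follow \eqref{rec} with $\mathsf s_h=\mathsf s(\Phi(\eps_h))$. These variables are independent, uniform and independent of $\eps$. By (ii) and \eqref{derand}, the distance between the law of $(c(U_h^j))_{j,h}$ under $g_p$ and the target law is at most
\[
(k+3)\eta+\sqrt{(6H+7)\eta}\ \sum_{j=0}^ke^{\|\delta_j\|^2/2}.
\]
This is the estimate required in (i). \qed

\subsection{Proof of Proposition \ref{p:main}}

Every $\Lambda_g$ belongs to $\mathcal S$. By Lemma \ref{l:key} with $r=1$, every element of $\mathcal S$ is a limit of laws generated by elementary representations. This proves the first part.

By Lemma \ref{l:lusin}, the bound \eqref{holder} holds on all of $\mathcal K$. With Markov's inequality, it gives $\PP(b(Z^j)>s)=O(s^{-q\alpha})$ uniformly on $\mathcal K$. Choosing $\alpha>1/q$, we see that the integrand of $\theta$ is uniformly integrable. Lemma \ref{l:lusin} then shows that the affine map $\theta$ is continuous on the compact convex set $\mathcal K$. Hence $K_\theta$ is convex and compact, contains $IS(\theta)$, and is the closure of $\theta(\mathcal S)$.

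Let $\theta_0\in\ri K_\theta$. If $K_\theta$ is a single point, there is nothing to prove. Otherwise we work in the affine hull of $K_\theta$. By density, there are $\Lambda_1,\dots,\Lambda_r\in\mathcal S$ whose images by $\theta$ are the vertices of a nondegenerate simplex $\Sigma$ that contains a closed ball with centre $\theta_0$ and some radius $\eta>0$. Let $p(z)$ be the barycentric coordinates of $z\in\Sigma$, so that $\theta(\sum_ip_i(z)\Lambda_i)=z$.

Since $\theta$ is uniformly continuous on $\mathcal K$, Lemma \ref{l:key} provides elementary representations $g_p$ such that the map $f(z)=\theta(\Lambda_{g_{p(z)}})\in K_\theta$ is continuous and satisfies $\|f(z)-z\|\leq\eta$ on $\Sigma$. The continuous map $z\mapsto\theta_0+z-f(z)$ then sends $\Sigma$ into itself. By Brouwer's theorem it has a fixed point $z$, and $f(z)=\theta_0$. \qed

\subsection{Proof of Proposition \ref{p:single}}

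\noindent\textbf{(i) Necessity.} A system satisfies \eqref{impact} with $S=\delta'\eps/d$, by the change of variable $\eps\to\eps+\delta$. It satisfies the second condition given $(\eps,\omega_0,\dots,\omega_{h-1})$, and hence given the past of the two trajectories.

Both conditions pass to weak limits of laws in $\mathcal S$. For the first, extract a convergent subsequence from the laws of $(S,Y_0,Y_0^\delta)$, and note that both integrands in \eqref{impact} are bounded and continuous. The second states that $b(Y_h)-\int b\,dP(Y_{h-1},\cdot)$, and its analogue for $Y^\delta$, are orthogonal to the bounded continuous functions of the past, for every bounded continuous $b$. This passes to the limit by Lemma \ref{l:lusin}. So the conditions hold on $\mathcal K$.

\noindent\textbf{(ii) Sufficiency.} We use the following gluing construction. Let $\pi^l$, $l\in\mathbb Z$, be laws on $\R^n\times\R^n$ such that the second marginal of $\pi^l$ is the first marginal of $\pi^{l+1}$. Draw $X^0$ from the first marginal of $\pi^0$, and extend it in both directions with the conditional laws of the $\pi^l$. Then $(X^l,X^{l+1})$ has law $\pi^l$ for all $l$. If the $\pi^l$ depend measurably on a parameter, the sequence can be realized as a Borel function of this parameter and of one uniform variable.

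Take a law that satisfies the two conditions. Let $\pi_s$ be the law of $(Y_0,Y_0^\delta)$ given $S=s$, with marginals $\mu_s$ and $\mu_s'$. If $\varphi$ is the standard normal density, \eqref{impact} reads
\[
\iint b(s+d,y)\,\mu_s'(dy)\,\varphi(s)ds=\iint b(s+d,y)\,\mu_{s+d}(dy)\,\varphi(s)ds .
\]
Hence $\mu_s'=\mu_{s+d}$ for almost all $s$. For almost all $s_0\in[0,d)$ we can thus glue the laws $\pi_{s_0+ld}$ into a sequence $X_0^l(s_0,\omega_0)$. For the other values of $s_0$, put $X_0^l=0$.

For $h\geq1$, choose a version of the law of $(Y_h,Y_h^\delta)$ given the two pasts whose marginals are always $P(Y_{h-1},\cdot)$ and $P(Y_{h-1}^\delta,\cdot)$. Evaluate it at the pasts of $X^l$ and $X^{l+1}$, for every $l$. The resulting laws have matching marginals, and we glue them by means of $\omega_h$ into a sequence $(X_h^l)_l$.

Finally, write $\delta'e/d=s_0+ld$ with $s_0\in[0,d)$ and $l\in\mathbb Z$, and put $G_h(e,w_0,\dots,w_h)=X_h^l(s_0,w_0,\dots,w_h)$. This is a system. Adding $\delta$ to $e$ leaves $s_0$ unchanged and replaces $l$ by $l+1$. The two trajectories therefore have the impact law $\int\pi_s\varphi(s)ds$, and the prescribed conditional laws afterwards. So the given law belongs to $\mathcal S$. \qed

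\subsection{Proof of Proposition \ref{p:state}}

Let $\mathcal N$ be the set of the laws of $U_0(\eps+\delta,\omega_0)$, where $U_0$ ranges over the Borel maps such that $U_0(\eps,\omega_0)$ is uniform on $I$. This set is convex and does not depend on $x$. By the argument for \eqref{holder}, its closure $\overline{\mathcal N}$ is a compact set of laws on $I$.

Consider a trajectory from $x$ whose reference innovations are independent, with law $\mu$ at date $0$ and uniform law afterwards. Let $\Psi(x,\mu)$ be the expectation of $F$ along this trajectory, minus its baseline value. Then $\Psi$ is affine in $\mu$. It is continuous on $C\times\overline{\mathcal N}$, because the integrand is continuous and is uniformly integrable as in Appendix A.5. Moreover, $K(x)=\Psi(x,\overline{\mathcal N})$, and $EIRF_g(\delta,x)$ is the value of $\Psi(x,\cdot)$ at the law of $T_x(\Phi(\eps+\delta))$.

By compactness, there are $\mu_1,\dots,\mu_r\in\mathcal N$ and a continuous partition of unity $p(x)$ on $C$ such that $\|\Psi(x,\mu_i)-\theta(x)\|<\eta/2$ whenever $p_i(x)>0$. Lemma \ref{l:key}, applied at any one state, gives an elementary family $(T_p)$ for which the law of $T_p(\Phi(\eps+\delta))$ is as close as we wish to $\sum_ip_i\mu_i$, uniformly in $p$. The family $x\mapsto T_{p(x)}$ can thus be chosen with an error less than $3\eta/4$ on $C$. It remains to approximate its times by polynomials in $x$, uniformly on $C$. \qed

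\subsection{Proof of Proposition \ref{p:var}}

\noindent\textbf{(i) Expected responses.} Here $m(y)=(A^hy)_{h\leq H}$, and every linear combination of $m(Y)$ is Gaussian. Formula \eqref{wang} gives $\sigma(a_0,\dots,a_H)=d\,\|\sum_hD'(A^h)'a_h\|$, which is the support function of the stated set. Its relative interior is attained by Proposition \ref{p:eirf}. A point with $\|b\|=d$ is attained by $g(y,e)=Ay+DOe$, where $O$ is a rotation such that $O\delta=b$.

\noindent\textbf{(ii) Asymmetry.} Apply \eqref{ot} to the shocks $\delta$ and $-\delta$. The weight on $a'A^hY$ is $2e^{-d^2/2}\cosh(dS)-2$. It has mean zero and is an increasing function of the uniform variable $2\Phi(|S|)-1$. The variable $a'A^hY$ is Gaussian with standard deviation $s_h$. The rearrangement inequality gives the upper bound, and replacing $a$ by $-a$ gives the lower bound.

\noindent\textbf{(iii) Variance.} For any law in $\mathcal K=\mathcal S$,
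\[
a'IRF_h=a'A^h(Y_0^\delta-Y_0)+\sum_{i=1}^ha'A^{h-i}\big[(Y_i^\delta-AY_{i-1}^\delta)-(Y_i-AY_{i-1})\big].
\]
By Proposition \ref{p:single}, conditionally on the past, the $i$-th term of the sum is a difference of two $N(0,s_{h-i}^2)$ variables. All the terms are therefore orthogonal. The $i$-th has second moment at most $4s_{h-i}^2$, with equality when the two residuals are opposite.

The first term is zero if $s_h=0$. Otherwise it equals $s_h(X^\delta-X)$, where $X=a'A^h(Y_0-Ax)/s_h$ is standard normal and $X^\delta$ is defined in the same way from $Y_0^\delta$. The variable $|X|$ has the law of $\gamma(S)$. By \eqref{event}, which holds for systems, $|X^\delta|$ is stochastically smaller than $\gamma(S+d)$. The rearrangement inequality gives
\[
\E(X^\delta-X)^2\leq\E(|X|+|X^\delta|)^2\leq V(d).
\]
For equality, take $S=\delta'\eps/d$ and $X=R\,(-1)^{\lfloor S/d\rfloor}\gamma(S)$, where $R$ is a fair random sign drawn from $\omega_0$. Use the rest of $\omega_0$ to draw $Y_0$ given $X$. Then $X$ is standard normal and $X^\delta=-R\,(-1)^{\lfloor S/d\rfloor}\gamma(S+d)$, so that $X^\delta-X$ has mean zero and second moment $V(d)$. We continue with opposite residuals, as Proposition \ref{p:single} allows. The maximum of the variance over $\mathcal K$ is thus the stated value. Its minimum is zero, which is attained by any linear representation.

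The variance is a continuous function of the parameter $\theta=(\E[a'IRF_h],\E[(a'IRF_h)^2])$. The set $\ri K_\theta$ is connected and dense in $K_\theta$, so its image contains every value strictly between the two extremes. By Proposition \ref{p:main}, all these values are attained by representations. \qed

\end{document}
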